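# Sharp Limits of Global Bias-Correction from Local Estimators and Pilot Scores in Smooth M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global bias-correction divide-and-conquer method of Lin and Li (2019) aims at root-$n$ consistency for any number $N$ of batches of size $m=n/N$. In nonlinear models it combines the local estimators with the local scores at a one-batch pilot. This paper determines how far any aggregation of such summaries can go. We study $M$-estimation in fixed dimension from i.i.d. data, over a sufficiently large class of smooth losses with bounded derivatives, strongly convex risk and nondegenerate score. Each batch reports its estimator and the derivatives of its loss up to order $a$ at that estimator and up to order $b$ at the pilot. Put $k=2\lceil a/2\rceil+b$. When $N$ is at most polynomial in $m$, the minimax rate is $n^{-1/2}+m^{-k/2}$. With no prior restriction on $N$, uniform root-$n$ consistency is possible if and only if $N=O(n^{1-1/k})$. For the summaries of Lin and Li the limit is $n^{2/3}$, and a quadratic regression across batches attains it.

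## 1 Introduction

Divide-and-conquer (DC) splits $n$ observations into $N$ batches of size $m$, summarizes each batch, and aggregates the summaries. For smooth $M$-estimation, the average of the local estimators has error $n^{-1/2}+m^{-1}$, and a subsampling correction gives $n^{-1/2}+m^{-3/2}$ (Zhang, Duchi and Wainwright, 2013). Other methods add derivatives of the local loss at the local estimator. See Lin and Xi (2011) for Hessians, Montagnani, Coolen and Jonker (2026) for third derivatives, and Zhang (2026) for fourth derivatives. Derivatives at a broadcast point are used by Huang and Huo (2015) and Jordan, Lee and Yang (2019).

Guarantees for such methods usually restrict $N$, and it is natural to ask whether better aggregation would remove the restriction. The negative results of Shamir, Srebro and Zhang (2014) and Rosenblatt and Nadler (2016) concern averaging. Liu and Ihler (2014) allow general combinations of local maximum likelihood estimators, but bound a second-order loss within a known parametric family. The bounds of Arjevani and Shamir (2015) and Salehkaleybar, Sharifnassab and Golestani (2019) rest on worst-case local functions or on a budget of bits. To our knowledge, the limit for arbitrary aggregation of exact derivative summaries of i.i.d. data has not been determined.

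Lin and Li (2019) proposed a global bias-correction (GBC-DC) rule that makes this question pressing. Their rule regresses the local estimators on other batch summaries, so it learns the bias from the variation between batches. For linear models they obtain root-$n$ consistency without a constraint on $N$, under conditions on this regression. For nonlinear models they take the local score at a pilot estimator as covariate and leave the theory open. The subsequent method of Lin and Lu (2019) handles nonlinear regression by iteration. With many batches, a global correction can learn the whole joint distribution of the summaries. A bias calculation for one estimator therefore says little about its limits.

We find these limits in fixed dimension, for the class defined by Conditions C1 and C2 below with a large enough regularity constant. The results have the following features.

1) *Sharp rate.* For $N$ polynomial in $m$, derivatives up to order $a$ at the local estimator and up to order $b$ at the pilot give the minimax rate $n^{-1/2}+m^{-\lceil a/2\rceil-b/2}$. The lower bound covers every aggregation rule and needs only strongly convex polynomial losses with bounded coefficients.

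2) *Sharp number of batches.* With the summaries of Lin and Li, uniform root-$n$ consistency is possible exactly when $N=O(n^{2/3})$. Uniform equivalence to the full data estimator is possible exactly when $N=o(n^{2/3})$.

3) *Parity.* Adding a derivative of even order at the local estimator, such as the Hessian, does not improve the minimax rate. Every additional order at the pilot does.

4) *Further rounds.* For $N$ polynomial in $m$, replacing the pilot by $r$ adaptive broadcasts gives the lower bound $n^{-1/2}+m^{-\lceil a/2\rceil(b+1)^r}$. It is attained for a scalar parameter.

Section 2 formulates the problem and gives two examples. Section 3 presents the least favorable model, the optimal estimator and the main theorems. Section 4 treats further rounds, and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Divide-and-conquer

Let $\Theta=[-1,1]^p$. A model consists of a loss $\ell(t,z)$, $t\in\Theta$, and a distribution for the i.i.d. observations $Z_1,\dots,Z_n$. Write $\psi=\nabla_t\ell$ and $\Psi(t)=E\psi(t,Z)$. Let $\mathcal M=\mathcal M(s,L)$ be the class of models satisfying the following conditions.

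*C1.* The derivatives $\partial_t^\alpha\psi(t,z)$, $|\alpha|\le s$, are continuous in $t$ and bounded by $L$.

*C2.* $\nabla\Psi\succeq L^{-1}I$ on $\Theta$, $\Psi(\theta)=0$ for some $\theta\in[-1/2,1/2]^p$, and $\mathrm{Cov}\,\psi(\theta,Z)\succeq L^{-1}I$.

Let $\Psi_j(t)$ be the average of $\psi(t,Z_i)$ over batch $j$. Let $\widehat\theta_j$ and $\widehat\theta_F$ minimize over $\Theta$ the loss of batch $j$ and of the full data, respectively. A bar denotes an average over $j$. Thus $\overline\Psi$ is the full data score, and $\overline\theta$ is the naive average of the $\widehat\theta_j$. Throughout, $h=m^{-1/2}$.

The pilot is $\widehat\theta^0=\widehat\theta_1$. For integers $a\ge1$ and $b\ge0$, the *summary of type $(a,b)$* of batch $j$ is
$$
\widehat\theta_j,\qquad \partial^\beta\Psi_j(\widehat\theta_j)\ \ (1\le|\beta|<a),\qquad \partial^\beta\Psi_j(\widehat\theta^0)\ \ (0\le|\beta|<b).
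$$
A *rule of type $(a,b)$* is any measurable function of the $N$ summaries. It may be randomized and may depend on $\ell$, $N$ and $m$. The nonlinear GBC-DC rule has type $(1,1)$. We put
$$
k=2\lceil a/2\rceil+b
$$
and fix an integer $s\ge k+1$. All stochastic order symbols are uniform over $\mathcal M$.

### 2.2 Motivating examples and related issues

*Example 1. The nonlinear GBC-DC rule.* Formula (4.4) of Lin and Li (2019) is the intercept in the linear regression of $\widehat\theta_j$ on $\Psi_j(\widehat\theta^0)$. Take $\ell(t,z)=(t-z)^2/2$, and suppose that the local estimators are interior and not all equal. Then $\widehat\theta_j=\widehat\theta^0-\Psi_j(\widehat\theta^0)$ exactly, so the intercept is the pilot itself. Its error is of order $m^{-1/2}$ for every $N$. The robust moment condition assumed by Lin and Li fails here, a case they leave open.

*Example 2. Identical summaries.* Let $p=1$ and $X=(X'-p_m)/2$, where $X'$ is Bernoulli with mean $p_m=(\lfloor m/2\rfloor+1/2)/m$. Every batch mean of $X$ has absolute value at least $1/(4m)$. Let $\chi$ be smooth, equal to one on $[-1/8,1/8]$ and supported in $(-1/4,1/4)$. Put $Z=(X,\varsigma)$, where $\varsigma=\pm1$ is a fixed unknown sign, and
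$$
\psi(t,Z)=t-X-\varsigma\delta m^{-s}\chi(mt).
$$
For a small constant $\delta$, Conditions C1 and C2 hold with $L$ independent of $m$. Each $\widehat\theta_j$ is the batch mean of $X$ and lies outside the support of $\chi(m\,\cdot)$. Hence no summary depends on $\varsigma$, although $\theta=\varsigma\delta m^{-s}$. For all $N$ and $m$, every rule errs by at least $\delta m^{-s}$ with probability at least $1/2$ under one of the two signs.

The first example calls for a better rule, and the second shows that some constraint on $N$ must remain. However, the second bound weakens as $s$ grows. We shall see that the true limit does not depend on $s$.

## 3 Optimal global bias-correction in nonlinear model

### 3.1 Modeling

Let $p=1$ and let $a$ be even. Fix an integer $B\ge0$ and put $d=a+B+1$. For independent $G_j=(G_{j0},\dots,G_{j,d-1})\sim N(0,I_d)$ and a small constant $\sigma$, define
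$$
S_j=-\sigma hG_{j0},\qquad W_j(t)=\sigma h\sum_{i=1}^{d-1}G_{ji}t^{i-1}.
$$
For an unknown polynomial $q$ of degree at most $B$, consider the ideal local scores
$$
\Psi_j^*(t)=(t-S_j)(1+W_j(t))+(t-S_j)^a q(t). \tag{3.1}
$$
The root $S_j$ and the derivatives of order less than $a$ at that root are free of $q$. On the other hand,
$$
E\Psi_j^*(t)=t+q(t)\,E(t-S_j)^a . \tag{3.2}
$$
Adding a multiple of $(t-S_1)^b$ to $q$ changes no summary, but typically moves the root of (3.2) by order $h^{a+b}$.

The difficulty is that (3.1) is not an average of $m$ i.i.d. scores. Lemma 3.1 below shows that it can be replaced by such an average, with an error too small for polynomially many batches to detect.

### 3.2 Estimation

The optimal rule keeps Lin and Li's idea of least squares across batches, with the local estimator now serving as covariate. For type $(1,1)$, fit a quadratic polynomial $\widehat\pi$ to the pairs $(\widehat\theta_j,\Psi_j(\widehat\theta^0))$ and solve, near $\overline\theta$,
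$$
\widehat\pi(t)=\overline\Psi(\widehat\theta^0). \tag{3.3}
$$
The solution is the local estimator that the fit assigns to a batch whose pilot score equals that of the full data.

For general $(a,b)$ and $p$, let $T_j$ be the Taylor polynomial of $\Psi_j$ of degree $b-1$ at $\widehat\theta^0$, with $T_j=0$ if $b=0$. Put $R_j=\Psi_j-T_j$. For each $|\beta|<a$, regress $\partial^\beta R_j(\widehat\theta_j)/\beta!$ on all monomials in $\widehat\theta_j$ of degree at most $k-1$. These responses are available from the summaries, with $\Psi_j(\widehat\theta_j)$ read as zero. Call the fitted polynomial $\widehat\pi_\beta$, and set
$$
\widehat\Psi(t)=\frac1N\sum_{j=1}^N\Big\{T_j(t)+\sum_{|\beta|+|\nu|<a}\frac{(-1)^{|\nu|}}{\nu!}\,\partial^\nu\widehat\pi_\beta(t)\,(t-\widehat\theta_j)^{\beta+\nu}\Big\}. \tag{3.4}
$$
The global estimator $\widetilde\theta$ minimizes $|\widehat\Psi|$ over
$$
\Theta_h=\{t\in\Theta:|t-\overline\theta|\le h\}.
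$$
If $k=2$, if $N^2\le m$, or if the regression design is singular, we take $\widetilde\theta=\overline\theta$ instead. For type $(1,1)$, the equation $\widehat\Psi(t)=0$ is (3.3).

### 3.3 Theoretical property

The first lemma says that a mildly nonlinear function of a Gaussian sample mean is, to any polynomial accuracy, again a sample mean.

**Lemma 3.1.** *Fix positive integers $d,K,J$. There are $\eta,\Lambda,C>0$ with the following property. Let $G\sim N(0,I_d)$. Let $F:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $K$, with $F(0)=0$ and all coefficients within $\eta$ of those of the identity. For every $m$ there is a distribution $Q$ on $[-\Lambda,\Lambda]^d$, depending continuously on $F$, such that:*

*(i) $Q$ has mean $EF(G/\sqrt m)$ and covariance at least $I/2$;*

*(ii) the average of $m$ independent draws from $Q$ is within $Cm^{-J}$ of $F(G/\sqrt m)$ in total variation.*

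The proof starts from the order of cumulants found by James and Mayne (1962), which also underlies the Edgeworth theory of Bhattacharya and Ghosh (1978) and Skovgaard (1981). Here it is used to construct the distribution of a single observation.

The second lemma is an average-case form of a classical device in the complexity of root finding, namely adding a polynomial that vanishes at all evaluation points (see Kung and Traub, 1974).

**Lemma 3.2.** *Let $q$ be a polynomial whose coefficients of $1,t,\dots,t^B$ are independent and uniform on $[-\delta,\delta]$, with no higher terms. Let $g$ and $M\ge\mu>0$ be fixed functions on $[-1,1]$ such that every $g+Mq$ is strictly increasing, is $2$-Lipschitz and has a zero $z$. A procedure chooses $t_1,\dots,t_l\in[-1,1]$, where $0\le l\le B$, and then outputs $\widetilde z$. After choosing $t_i$ it receives the divided difference $q[t_1,\dots,t_i]$. Each choice is a measurable function of earlier answers. Then, for all $\epsilon,w>0$,*
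$$
P\Big(\prod_{i\le l}|z-t_i|\ge w,\ \ |\widetilde z-z|\le\epsilon\mu w\Big)\le C(B,\delta)\,\epsilon .
$$

Choosing a point $b$ times reveals the derivatives of $q$ of order less than $b$ there. The two lemmas lead to the lower bound.

**Theorem 3.3.** *For every $A>0$ there are $L_0,m_0,c>0$, depending only on $p,a,b,s,A$, such that the following holds when $L\ge L_0$, $m\ge m_0$ and $N\le m^A$. Every rule $\check\theta$ of type $(a,b)$ satisfies*
$$
\sup_{\mathcal M}P\big(|\check\theta-\theta|\ge c(n^{-1/2}+m^{-k/2})\big)\ge1/3. \tag{3.5}
$$
*If also $N\ge m_0$, then*
$$
\sup_{\mathcal M}P\big(|\check\theta-\widehat\theta_F|\ge c\,m^{-k/2}\big)\ge1/3. \tag{3.6}
$$

The hard models use a known polynomial loss of degree at most $k+1$, which is quartic for type $(1,1)$. As usual in minimax bounds, their distributions vary with $m$.

**Theorem 3.4.** *Under Conditions C1 and C2, as $m\to\infty$ and uniformly in $N$, the estimator of Subsection 3.2 satisfies*
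$$
\widetilde\theta-\widehat\theta_F=O_p(m^{-k/2})+o_p(n^{-1/2}).
$$

For $b=0$ this is essentially a Taylor remainder bound, and the new part is its optimality. For $b\ge1$ the regression multiplies the gains from the two expansion points, in every fixed dimension.

**Theorem 3.5.** *Let $L$ be large enough in terms of $p,a,b,s$, and let $(N,m)$ be any sequence with $n\to\infty$.*

*(i) Some rule of type $(a,b)$ has $\check\theta-\theta=O_p(n^{-1/2})$ uniformly over $\mathcal M$ if and only if $N=O(n^{1-1/k})$.*

*(ii) Some rule of type $(a,b)$ has $\check\theta-\widehat\theta_F=o_p(n^{-1/2})$ uniformly over $\mathcal M$ if and only if $N=o(n^{1-1/k})$.*

The first cases are as follows.

| Reported at $\widehat\theta_j$ | Reported at the pilot | Term added to $n^{-1/2}$ | Largest order of $N$ |
|---|---|---|---|
| estimator, with or without Hessian | nothing | $m^{-1}$ | $n^{1/2}$ |
| estimator, with or without Hessian | score | $m^{-3/2}$ | $n^{2/3}$ |
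| estimator, with or without Hessian | score and Hessian | $m^{-2}$ | $n^{3/4}$ |
| estimator, derivatives to order 3 or 4 | nothing | $m^{-2}$ | $n^{3/4}$ |

## 4 Extensions

Suppose that the center first receives all summaries of type $(a,0)$ and then runs $r\ge1$ rounds. In each round it chooses a point $t\in\Theta$ from everything received so far. Every batch returns $\partial^\beta\Psi_j(t)$ for $|\beta|<b$, where $b\ge1$.

**Theorem 4.1.** *Let $s\ge a+rb+1$, let $N\le m^A$ for a fixed $A$, and put $\rho=\lceil a/2\rceil(b+1)^r$.*

*(i) For every $p$ there is $c>0$ such that, for $L$ and $m$ large enough, every such procedure satisfies*
$$
\sup_{\mathcal M}P\big(|\check\theta-\theta|\ge c(n^{-1/2}+m^{-\rho})\big)\ge1/3 .
$$

*(ii) For $p=1$, some such procedure has $\check\theta-\widehat\theta_F=O_p(m^{-\rho}+n^{-1})$ as $m\to\infty$.*

For a scalar parameter, each round of scores therefore squares the term caused by splitting the data, and can do no more.

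## 5 Conclusions and future works

In general smooth $M$-estimation, global bias-correction with pilot scores raises the admissible number of batches from $n^{1/2}$ to $n^{2/3}$. No aggregation of the same summaries goes further, even if the local Hessians are added.

These are worst-case statements. They do not contradict results for linear models, and a known parametric family may be easier. They also do not cover subsample estimators, additional batch-specific evaluation points, or a center that holds raw data. Two questions remain open here: the exact rate when $N$ grows faster than every power of $m$, and the exact rate in Theorem 4.1 when $p>1$.

## Appendix: Proofs

We write $\kappa$ for joint cumulants. The notation $X=O_*(\epsilon)$ means that each $L^v$ norm of $X$, $v<\infty$, is at most $C_v\epsilon$, uniformly over $\mathcal M$.

**Lemma A.1** (James and Mayne, 1962). *Let $\xi$ be the average of $m$ i.i.d. centered vectors with all moments finite, and let $f_1,\dots,f_l$ be polynomials. Then $\kappa(f_1(\xi),\dots,f_l(\xi))$ is $m^{1-l}$ times a polynomial in $1/m$, the coefficients of the $f_i$, and the cumulants of one summand. The same holds for $\xi=hG$, with $G$ standard normal and $h^2$ in place of $1/m$.*

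*Proof.* By multilinearity, take the $f_i$ to be monomials; constants are trivial. The formula of Leonov and Shiryaev (1959) writes their joint cumulant as a sum over those partitions of all factors that connect the $l$ monomials. Each partition contributes the product of the cumulants of its blocks. A block of size $i$ carries the factor $m^{1-i}$, and connectedness forces $\sum(i-1)\ge l-1$. $\square$

### Proof of Lemma 3.1

Put $R=4(J+d)$, and at first let $h$ vary continuously in $[0,1]$.

*Step 1. Construction.* By Lemma A.1,
$$
\gamma_\nu(h)=h^{2-2|\nu|}\kappa_\nu(F(hG))
$$
is a polynomial in $h$ and the coefficients of $F$. It equals $\kappa_\nu(G)$ when $F$ is the identity. With $\phi$ the standard normal density, let $Q_h$ have density
$$
\phi\,1_{[-\Lambda,\Lambda]^d}+v_h\,1_{[-1,1]^d}.
$$
Here $v_h$ is the polynomial of degree at most $R+1$ that gives total mass one and the moments corresponding to the cumulants $\gamma_\nu(h)$, $1\le|\nu|\le R+1$.

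The coefficients of $v_h$ solve a linear system with a fixed invertible Gram matrix. Its right side tends to zero, uniformly in $h$, as $\Lambda\to\infty$ and $\eta\to0$. We can therefore fix $\Lambda$ and $\eta$ so that $|v_h|\le\phi/2$ on $[-1,1]^d$ and the covariance is at least $I/2$. Then $Q_h$ is a probability distribution satisfying (i), and its density is polynomial in $h$ and the coefficients of $F$.

This density is bounded above, and it is bounded below on $[-1,1]^d$. Its characteristic function $\varphi_h$ thus satisfies
$$
|\varphi_h(\zeta)|\le e^{-c\min(|\zeta|^2,1)},\qquad \int|\varphi_h|^2\le C. \tag{A.1}
$$

*Step 2. Low frequencies.* Let $V_h=F(hG)/h$, a polynomial in $(h,G)$, and let $f(h,\zeta)=Ee^{i\zeta\cdot V_h}$. Then $|\partial_h^Rf|\le C(1+|\zeta|)^R$.

For $h|\zeta|$ below a small constant, put
$$
\lambda(h)=\log\varphi_h(h\zeta),\qquad g(h,\zeta)=\exp(h^{-2}\lambda(h)).
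$$
Since $Q_0$ has mean zero, $\lambda(0)=\lambda'(0)=0$. Hence $h^{-2}\lambda(h)=\int_0^1(1-u)\lambda''(uh)\,du$, whose $l$-th derivative is $O((1+|\zeta|)^{l+2})$. As $|g|\le1$, the chain rule gives $|\partial_h^Rg|\le C(1+|\zeta|)^{3R}$.

The Taylor coefficients of $(i\zeta)^\nu/\nu!$ in $\log f$ and $\log g$ are $h^{|\nu|-2}\gamma_\nu(h)$ and $h^{|\nu|-2}\kappa_\nu(Q_h)$. They coincide for $|\nu|\le R+1$, and both are divisible by $h^R$ otherwise. So for $l<R$ the functions $\partial_h^lf(0,\cdot)$ and $\partial_h^lg(0,\cdot)$ have the same Taylor series at zero. Each is a polynomial times a Gaussian function, so they are equal. For small $h$, Taylor's theorem now gives
$$
|f-g|\le Ch^R(1+|\zeta|)^{3R}\le C'h^{R/2}\qquad(|\zeta|\le h^{-1/6}). \tag{A.2}
$$

*Step 3. High frequencies.* Set $h=m^{-1/2}$ and $Q=Q_h$. Then $g=\varphi_h(h\zeta)^m$ is defined for all $\zeta$, and is the characteristic function of $\sqrt m$ times the sample average. By (A.1),
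$$
\int_{|\zeta|>h^{-1/6}}|g|\le Ch^{-d}\exp(-c(m-2)h^{5/3})=O(h^R).
$$

Let $0\le\chi\le1$ be smooth, equal to one for $|x|\le1/2$ and zero for $|x|\ge1$. For small $\eta$ we have $\|F'-I\|\le1/2$ on $|x|\le2$. The measure $E[\chi(hG);V_h\in\cdot\,]$ therefore has density
$$
w(u)=\frac{\chi(x)\,\phi(x/h)}{|\det F'(x)|},\qquad x=F^{-1}(hu),
$$
where the inverse is taken on that ball and $w$ is extended by zero. The map $u\mapsto x/h$ has bounded derivatives of each positive order, and $|x/h|\ge|u|/2$. Hence every derivative of $w$ has $L^1$ norm bounded uniformly in $h$. Its Fourier transform $\widehat w$ thus satisfies $\int_{|\zeta|>h^{-1/6}}|\widehat w|=O(h^R)$. Also $|\widehat w-f|\le P(|hG|>1/2)\le Ce^{-cm}$.

Together with (A.2), these bounds give $\int|\widehat w-g|\le Ch^{R/2-d}$. By Fourier inversion, the two densities differ by at most $Ch^{R/2-d}$. Both vanish outside a ball of radius $C/h$, so their $L^1$ distance is at most $Ch^{R/2-2d}=Cm^{-J}$. Removing $\chi$ costs $Ce^{-cm}$, and small $m$ are absorbed in $C$. $\square$

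### Proof of Lemma 3.2

Put $q_0=q$ and divide successively:
$$
q_{i-1}(t)=y_i+(t-t_i)q_i(t).
$$
Then $y_i$ is the $i$-th answer. For fixed $y_1,\dots,y_{i-1}$, the point $t_i$ is fixed, and $q_{i-1}\mapsto(y_i,q_i)$ is linear with determinant one. By Fubini's theorem, $q\mapsto(y_1,\dots,y_l,q_l)$ preserves Lebesgue measure. The new coordinates lie in a box depending only on $B$ and $\delta$.

Fix all of them except the constant coefficient $y$ of $q_l$. This fixes $\widetilde z$ and $\omega(t)=\prod_{i\le l}(t-t_i)$. Suppose that $y$ and $y'$ both belong to the event in the lemma, with polynomials $q,q^\dagger$ and zeros $z,z^\dagger$. Since $q^\dagger-q=(y'-y)\omega$,
$$
|y'-y|\,\mu w\le|(g+Mq^\dagger)(z)|\le2|z-z^\dagger|\le4\epsilon\mu w .
$$
Every such section of the event has diameter at most $4\epsilon$. Integration over the other coordinates completes the proof. $\square$

### Proof of Theorem 3.3

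It suffices to treat $p=1$. For larger $p$, add $\sum_{i\ge2}(t_i-x_i)^2/2$ to the loss, with independent symmetric $x_i=\pm1/4$. These coordinates only supply randomization. We may also take $a$ even, because raising an odd $a$ by one adds information and preserves $k$.

*Step 1. The models.* Use the notation of Subsection 3.1, for now with any fixed $B$. Let
$$
\psi(t,z)=t+\sum_{i<d}z_it^i,\qquad z\in\mathcal Z=[-1/(4d^2),1/(4d^2)]^d .
$$
Each such score has slope in $[1/2,3/2]$ on $[-1,1]$ and a zero in $[-1/4,1/4]$.

Let the coefficients of $q$ be at most $\delta$ in absolute value. Expanding (3.1) gives
$$
\Psi_j^*(t)=t+t^aq(t)+\sigma\sum_{i<d}F_{q,i}(hG_j)\,t^i .
$$
The polynomial map $F_q$ has degree at most $a$ and vanishes at zero. Its coefficients differ from those of the identity by $O(\sigma+\delta)$.

Apply Lemma 3.1 with $J\ge A+1$ to obtain $Q$. Let $P_q$ be the law of the coefficient vector of $t^aq(t)$ plus $\sigma$ times a draw from $Q$. Fix $\sigma,\delta>0$ so small that the lemma applies and, for every $q$:

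- $P_q$ is supported in $\mathcal Z$;
- if $|hG_j|\le1$, then $|S_j|\le1$ and $\Psi_j^*=\psi(\cdot,z)$ for some $z\in\mathcal Z$.

These models belong to $\mathcal M$ for large $L$, since the variance of the score is at least $\sigma^2/2$. By Lemma 3.1(i), their population score is exactly (3.2).

*Step 2. Reduction.* Give $q$ the prior of Lemma 3.2, independently of the $G_j$. The laws of $(q,\Psi_1,\dots,\Psi_N)$ and $(q,\Psi_1^*,\dots,\Psi_N^*)$ differ by at most $CNm^{-J}\le C/m$ in total variation. So we may work with the ideal scores, at a cost of $o(1)$ in probability.

The event $\max_j|hG_j|\le1$ has probability $1-o(1)$, and on it $\widehat\theta_j=S_j$. Condition on such $G_1,\dots,G_N$ and on the randomization of the rule. The reports at $S_j$ are then free of $q$. By Leibniz's formula, derivatives of $\Psi_j^*$ of order less than $b$ at a point depend on $q$ only through its derivatives of order less than $b$ at that point.

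*Step 3. The term $m^{-k/2}$.* Take $B=b$, $t_1=\dots=t_b=S_1$ and $\mu=(\sigma h/2)^a$. Apply Lemma 3.2 with $g(t)=t$ and $M(t)=E(t-S)^a$, where $S\sim N(0,\sigma^2h^2)$. Jensen's inequality gives $M\ge\mu$, and the zero is $z=\theta$. Since $S_1$ is independent of $q$,
$$
P(|\theta-S_1|\le2\epsilon h)\le C\epsilon. \tag{A.3}
$$
With $w=(\epsilon h)^b$, we obtain
$$
P\big(|\check\theta-\theta|\le\epsilon^{b+1}(\sigma/2)^ah^k\big)\le C\epsilon+o(1). \tag{A.4}
$$
For a small fixed $\epsilon$ and large $m$, this is below $1/2$. The same is then true for at least one $q$.

For (3.6), use instead
$$
g(t)=\overline{(t-S_j)(1+W_j(t))},\qquad M(t)=\overline{(t-S_j)^a}.
$$
These functions are fixed under our conditioning, and the zero is $\widehat\theta_F$. By Jensen's inequality, $M$ is at least the sample variance of the $S_j$ raised to the power $a/2$. Thus $M\ge\mu$ with probability tending to one as $N\to\infty$. Moreover, $|\widehat\theta_F-\theta|\le2|\overline\Psi(\theta)|=o_p(h)$. So (A.3) gives $P(|\widehat\theta_F-S_1|\le\epsilon h)\le C\epsilon+o(1)$, and (A.4) holds with $\widehat\theta_F$ in place of $\theta$.

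*Step 4. The term $n^{-1/2}$.* Take $\psi(t,z)=t-z$ and $Z=\pm1/4$, with $P(Z=1/4)$ equal to either $1/2+\epsilon n^{-1/2}$ or $1/2-\epsilon n^{-1/2}$. The two parameters differ by $\epsilon n^{-1/2}$. The full samples have Kullback–Leibler divergence $O(\epsilon^2)$, hence total variation distance at most $1/3$ for small $\epsilon$. Under one of them, any rule errs by at least $\epsilon n^{-1/2}/2$ with probability at least $1/3$. The larger of the two bounds gives (3.5). $\square$

### Proof of Theorem 3.4

Write
$$
u_j=\widehat\theta_j-\theta,\qquad U_j=u_j/h,\qquad Y_{j\alpha}=\partial^\alpha\Psi_j(\theta)/\alpha!,\qquad D=\nabla\Psi(\theta).
$$
The matrices $\Sigma=D^{-1}\mathrm{Cov}\,\psi(\theta,Z)D^{-1}$ lie in a compact set of positive definite matrices.

**Lemma A.2.** *(i) We have $u_j=-D^{-1}\Psi_j(\theta)+O_*(h^2)$. Each moment of $U_j$ is within $O(h)$ of that of $N(0,\Sigma)$, and $P(\Psi_j(\widehat\theta_j)\ne0)\le Ce^{-cm}$.*

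*(ii) For large $m$ and $|\alpha|<k$, there are bounded nonrandom vectors $c_{\alpha\gamma}$ such that*
$$
Y_{j\alpha}=\sum_{|\gamma|\le2k}c_{\alpha\gamma}u_j^\gamma+e_{j\alpha},
$$
*where $h^{|\alpha|}e_{j\alpha}=O_*(h^2)$ and $E[e_{j\alpha}U_j^\gamma]=O(h^k)$ for $|\gamma|\le2k$.*

*Proof.* Hoeffding's inequality on a fixed finite net gives $\nabla\Psi_j\succeq(2L)^{-1}I$ on $\Theta$, outside an event of probability $Ce^{-cm}$. Then $|u_j|\le2L|\Psi_j(\theta)|$. Hence $u_j=O_*(h)$, and $\widehat\theta_j$ is interior except with exponentially small probability.

Drop the index $j$, and let $\xi$ collect the centered averages $Y_\alpha-EY_\alpha$, $|\alpha|\le k$. Taylor's formula gives $u=\Phi(\xi,u)+O_*(h^{k+1})$, where
$$
\Phi(\xi,v)=v-D^{-1}\sum_{|\alpha|\le k}Y_\alpha v^\alpha .
$$
This polynomial is $-D^{-1}Y_0$ plus terms of degree at least two in $(\xi,v)$. Starting from $v=0$, each iteration of $\Phi$ therefore gains a factor $h$ in approximating $u$. After $k$ iterations we have a polynomial $u^*=u^*(\xi)$ with bounded coefficients such that
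$$
u-u^*=O_*(h^{k+1}),\qquad u^*=-D^{-1}Y_0+O_*(h^2).
$$
The cumulants of $Y_0/h$ of order at least three are $O(h)$. This proves (i), and the same moment statement for $U^*=u^*/h$.

For a scalar polynomial $X$ in $\xi$, define
$$
\tau_\nu(X)=m^{|\nu|}\kappa(X,u^{*(\nu)}),
$$
where $u^{*(\nu)}$ lists $\nu_i$ copies of the $i$-th coordinate of $u^*$. By Lemma A.1, $\tau_\nu(X)=O(1)$ if $X$ has bounded degree and coefficients. In particular, the square matrix with entries
$$
\tau_\nu(u^{*\gamma})=h^{|\gamma|-|\nu|}\kappa(U^{*\gamma},U^{*(\nu)}),\qquad|\nu|,|\gamma|\le2k,
$$
is bounded. Its entries with $|\gamma|>|\nu|$ are $O(h)$. For $|\gamma|=|\nu|$, Gaussian integration by parts shows that they equal $(\Sigma\nabla)^\nu x^\gamma+O(h)$. These diagonal blocks are uniformly invertible, since a homogeneous polynomial of degree $l$ annihilated by all $(\Sigma\nabla)^\nu$ with $|\nu|=l$ is zero. The matrix thus has a bounded inverse for large $m$.

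We can therefore choose bounded $c_{\alpha\gamma}$ such that each coordinate of $e_\alpha^*=Y_\alpha-\sum c_{\alpha\gamma}u^{*\gamma}$ has $\tau_\nu=0$ for all $|\nu|\le2k$. The formula expressing moments in cumulants gives $E[e_\alpha^*U^{*\gamma}]=0$ for $|\gamma|\le2k$. So $e_\alpha^*$ is the residual of the $L^2$ projection of $Y_\alpha$ on these monomials.

Their Gram matrix has a bounded inverse, so the residual of an $O_*(\epsilon)$ variable is $O_*(\epsilon)$. Applying this to $Y_\alpha-EY_\alpha$ and to $Y_0+Du^*$ gives $e_\alpha^*=O_*(h)$ and $e_0^*=O_*(h^2)$. Replacing $u^*$ by $u$ proves (ii). $\square$

We now prove the theorem. Part (i), applied to each batch and to the full sample, gives
$$
\overline\theta-\widehat\theta_F=O_p(h^2),\qquad\widehat\theta_F-\theta=O_p(n^{-1/2}). \tag{A.5}
$$
This settles the cases $k=2$ and $N^2\le m$. Assume that $k\ge3$ and $N^2>m$, so that $N\to\infty$.

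*Step 1. Rescaling.* Construction (3.4) is unchanged by the substitution $x=(t-\theta)/h$. The covariates become $U_j$, and the pilot becomes $U_1=O_p(1)$. With probability tending to one, $\Theta_h$ contains $\widehat\theta_F$ and lies in $\{|x|\le2\}$. By Lemma A.2(i) and Chebyshev's inequality, the inverse of the empirical Gram matrix of the regression is $O_p(1)$. So is each empirical moment of $|U_j|$.

Reading $\Psi_j(\widehat\theta_j)$ as zero changes the responses by $O_*(h^k)$, and hence $\widehat\Psi$ by $O_p(h^k)$. We may therefore use the true responses. With the $U_j$ held fixed, the error $\overline\Psi-\widehat\Psi$ is then linear in the family $(\Psi_j)$. By Lemma A.2(ii),
$$
\Psi_j(\theta+hx)=\sum_{|\alpha|<k}\sum_{|\gamma|\le2k}c_{\alpha\gamma}h^{|\alpha|+|\gamma|}x^\alpha U_j^\gamma+\sum_{|\alpha|<k}h^{|\alpha|}e_{j\alpha}x^\alpha+\mathrm{rem}_j(x).
$$
The remainder and its derivatives up to order $k$ are bounded by $Ch^k(1+|x|)^k$. Thus the remainder and the terms with $|\alpha|+|\gamma|\ge k$ contribute $O_p(h^k)$ to the error, uniformly on $\Theta_h$.

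Let $r_\alpha(x)$ be $x^\alpha$ minus its Taylor polynomial of degree $b-1$ at $U_1$. Its coefficients are $O_p(1)$, and it vanishes if $|\alpha|<b$.

*Step 2. Residual terms.* The family $h^{|\alpha|}e_{j\alpha}x^\alpha$ has $R_j=h^{|\alpha|}e_{j\alpha}r_\alpha$. By the least squares formula, its contribution is a linear combination, with $O_p(1)$ coefficients, of the averages
$$
h^{|\alpha|}\,\overline{e_{j\alpha}U_j^\gamma},\qquad|\gamma|\le2k.
$$
By Lemma A.2(ii) and independence of the batches, each is $O_p(h^k+h^2N^{-1/2})$.

*Step 3. Polynomial terms.* Consider the family $x^\alpha U_j^\gamma$ with $|\alpha|+|\gamma|<k$. Its regressions are exact:
$$
\widehat\pi_\beta(v)=v^\gamma\,\partial^\beta r_\alpha(v)/\beta!.
$$
The inner sum in (3.4) is the Taylor polynomial of degree $a-1$ at $v=x$, evaluated at $v=U_j$, of
$$
v\mapsto\sum_{|\beta|<a}\widehat\pi_\beta(v)(x-v)^\beta=r_\alpha(x)v^\gamma+O(|x-v|^a).
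$$
The error for this family is therefore
$$
r_\alpha(x)\sum_{\nu\le\gamma,\ |\nu|\ge a}\binom{\gamma}{\nu}x^{\gamma-\nu}\,\overline{(U_j-x)^\nu}.
$$
It vanishes unless $|\alpha|\ge b$ and $|\gamma|\ge a$. As $|\alpha|+|\gamma|<k$, the only remaining case has $a$ odd, $|\alpha|=b$ and $|\gamma|=a$. Odd Gaussian moments vanish, so in that case
$$
|\overline{(U_j-x)^\gamma}|\le O_p(1)(h+N^{-1/2}+|x|).
$$
This term carries the factor $h^{k-1}\le h^2$.

*Step 4. Conclusion.* Uniformly on $\Theta_h$, we have shown that
$$
|\overline\Psi(t)-\widehat\Psi(t)|\le O_p(1)\big(h^k+hn^{-1/2}+h|t-\widehat\theta_F|\big).
$$
With probability tending to one, $\nabla\overline\Psi\succeq(2L)^{-1}I$ on $\Theta$ and $\overline\Psi(\widehat\theta_F)=0$. The minimizing property of $\widetilde\theta$ then gives
$$
\frac{|\widetilde\theta-\widehat\theta_F|}{2L}\le|\overline\Psi(\widetilde\theta)|\le|(\overline\Psi-\widehat\Psi)(\widetilde\theta)|+|(\overline\Psi-\widehat\Psi)(\widehat\theta_F)|. \tag{A.6}
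$$
Absorbing the term $O_p(h)|\widetilde\theta-\widehat\theta_F|$ on the left yields $\widetilde\theta-\widehat\theta_F=O_p(h^k+hn^{-1/2})$. $\square$

### Proof of Theorem 3.5

The two conditions are equivalent to $N=O(m^{k-1})$ and $N=o(m^{k-1})$. Either forces $m\to\infty$, so sufficiency follows from Theorem 3.4.

Suppose that $N/m^{k-1}\to\infty$ along a subsequence. If $N\le m^{2s}$ along a further subsequence, then (3.5) with $A=2s$ excludes root-$n$ consistency. Otherwise $N>m^{2s}$ eventually. Then $\sqrt n\,m^{-s}\to\infty$, because it exceeds $\sqrt m$ and diverges with $N$ when $m$ is bounded. Example 2, extended to dimension $p$ as in the proof of Theorem 3.3, excludes root-$n$ consistency. This proves (i).

A rule as in (ii) is root-$n$ consistent, so $N=O(m^{k-1})$ by (i). If $N\asymp m^{k-1}$ along a subsequence, then $m,N\to\infty$ and $m^{-k/2}\asymp n^{-1/2}$. This contradicts (3.6). $\square$

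### Proof of Theorem 4.1

(i) Reduce to $p=1$ and even $a$ as before, and use Steps 1 and 2 of the proof of Theorem 3.3 with $B=rb$. Take $g$, $M$ and $\mu$ as at the start of Step 3. Let $z_i$ be the point chosen after $i$ rounds, with $z_r=\check\theta$. Define
$$
w_0=1,\qquad e_i=\epsilon\mu w_i,\qquad w_{i+1}=w_ie_i^b .
$$
Then $e_{i+1}=e_i^{b+1}$. If $|z_l-\theta|>e_l$ for all $l<i$, then $\prod_{l<i}|z_l-\theta|^b\ge w_i$. By Lemma 3.2, the probability that $i$ is the first index with $|z_i-\theta|\le e_i$ is at most $C\epsilon$. Hence, with probability at least $1-C(r+1)\epsilon-o(1)$,
$$
|\check\theta-\theta|>(\epsilon\mu)^{(b+1)^r}=c\,m^{-\rho}.
$$
Choose $\epsilon$ small. Step 4 of that proof supplies the term $n^{-1/2}$.

(ii) Put $\Delta=m^{-\lceil a/2\rceil}+n^{-1/2}\le2h$. We construct $z_i$ after $i$ rounds with
$$
z_i-\widehat\theta_F=O_p(\Delta^{(b+1)^i}).
$$
Theorem 3.4 for type $(a,0)$ provides $z_0$. Before broadcasting $z_i$, move it within $\Theta$ by at most $\Delta^{(b+1)^i}$, so that it differs from all $\widehat\theta_j$ and all earlier points. Since $N\le m^A$, we may assume that $\Psi_j(\widehat\theta_j)=0$ for all $j$.

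After $i\ge1$ rounds, let $H_j$ be the Hermite interpolant of $\Psi_j$ with multiplicity $a$ at $\widehat\theta_j$ and multiplicity $b$ at each of $z_0,\dots,z_{i-1}$. Let $z_i$ minimize $|\overline H|$ on $\Theta_h$. The interpolation remainder is
$$
\Psi_j(t)-H_j(t)=\frac{\Psi_j^{(a+ib)}(\zeta_j)}{(a+ib)!}\,(t-\widehat\theta_j)^a\prod_{l<i}(t-z_l)^b,
$$
with $\zeta_j$ in the convex hull of $t$ and the nodes.

On $\Theta_h$, the derivative in this formula differs from $\Psi^{(a+ib)}(\theta)$ by at most an $O_*(h)$ term plus an $O_p(h)$ term common to all batches. Lemma A.2(i) and (A.5) also give
$$
|\overline{(t-\widehat\theta_j)^a}|\le O_p(1)(\Delta+v),\qquad v=|t-\widehat\theta_F|=O_p(h).
$$
Since $h^{a+1}\le\Delta$, it follows uniformly on $\Theta_h$ that
$$
|\overline\Psi-\overline H|\le O_p(1)(\Delta+v)\prod_{l<i}\big(\Delta^{(b+1)^l}+v\big)^b\le O_p(1)\big(\Delta^{(b+1)^i}+hv\big).
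$$
Inequality (A.6), with $\overline H$ in place of $\widehat\Psi$, completes the induction. Finally, $\Delta^{(b+1)^r}=O(m^{-\rho}+n^{-1})$. $\square$
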